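\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\linspan}{span}
\newcommand{\eo}{e_{\varnothing}}
\newcommand{\ralt}{\rho_{\mathrm{alt}}}
\newcommand{\rK}{\rho_{\mathrm K}}

\title{Optimal multidirectional subspace expansion\\ for the GSVD of randomly rotated matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multidirectional methods for the generalized singular value decomposition use products with $A^TA$ and $B^TB$ as separate search directions. We determine how much this can gain for $n$-column matrices with independent, uniformly random singular vectors. The limiting singular value distributions may be any compactly supported laws other than point masses, with that of $B$ bounded away from zero. The desired generalized singular value is an outlier created by a known random row of $A$. For every fixed number and order of block products, we find the limit as $n\to\infty$ of the smallest error attainable by any randomized adaptive algorithm with $o(n)$ matrix-vector products. An explicit method that uses the limiting distributions attains it. The resulting convergence factor per round of block products is strictly smaller than the Krylov factor that limits generalized Davidson near the solution, unless both distributions lie in explicit finite-dimensional families. If the two matrices are used alternately, it is always strictly smaller. The gain is unbounded over the class. For Gaussian pairs, a short recurrence attains the optimum with the same number of products per step as generalized Davidson.
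\end{abstract}

\section{Introduction}

The generalized singular value decomposition (GSVD) of a pair $(A,B)$ \cite{PS} underlies discriminant analysis and general form Tikhonov regularization. For large matrices one usually wants only an extremal component, computed from products with $A$, $B$, and their transposes.

The Lanczos-type method of Zha \cite{Zha} and the Jacobi--Davidson method of Hochstenbach \cite{Hoc} do this with inner iterations; see \cite{FJ,HJ} for recent versions. Zwaan and Hochstenbach \cite{ZH} avoid inner iterations. Their generalized Davidson method expands the search space with a residual $(\theta B^TB-A^TA)x$, and their multidirectional method uses the two terms separately. They characterize the locally optimal expansion, but it depends on the unknown solution. Their convergence bound is that of steepest descent and does not distinguish the two methods. The experiments show gains, although $A^TA$ and $B^TB$ commute in their first three examples. This leaves the central question open: for two unrelated matrices, can separate directions improve the rate of convergence, and what is the best rate?

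The space of all polynomials in two noncommuting matrices was considered by Knyazev \cite{Kny}, who proposed conjugate gradients (CG) with the exact shift as a benchmark for eigensolvers. Complexity bounds for pencils, such as \cite{AL}, are expressed in a gap and a condition number, and the lower bounds of \cite{CDLLN,DEM,Sha} concern one matrix. Average-case optimal polynomial iterations are known for one random matrix \cite{PeS}. For one Gaussian matrix, approximate message passing \cite{DMM} is optimal among first-order methods \cite{CMW}. Its version for rotationally invariant matrices \cite{RSF} assumes that shifted inverses are available. We know of no result that gives the optimal rate for two matrices with general spectra when only products are available.

In this paper we answer the question when the singular vectors of $A$ and $B$ are independent and uniformly random, and the largest generalized singular value is an outlier created by a known row of $A$. Our main result, Theorem~\ref{thm:opt}, concerns a fixed number of rounds of block products as $n\to\infty$. It states that the smallest squared sine that any algorithm with $o(n)$ products can achieve is the probability that an explicit random word in two letters is \emph{not a subsequence} of the order in which the matrices are used. The optimal convergence factor then follows from a scalar relation with one power series for each matrix. Theorem~\ref{thm:strict} shows that the CG benchmark is never optimal in this model. A round may contain several products, so the gain is in general measured in rounds. In the examples of Section~\ref{sec:ex} it is also a gain in the total number of products. We assume exact arithmetic, and our methods use the limiting spectral distributions and the limit of the desired value.

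The tree representation and product formula in Section~\ref{sec:model} are classical in the theory of free products \cite{Leh,VDN,Woe}. The reduction of adaptive algorithms to random starting vectors is adapted from \cite{CDLLN} and \cite[Lemma~4]{Sha}.

Section~\ref{sec:model} introduces the model. In Section~\ref{sec:opt} we derive the optimal error and a method that attains it. Section~\ref{sec:gd} compares this optimum with generalized Davidson. Two examples follow in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:con}.

\section{Randomly rotated pairs}\label{sec:model}

Let $A_0=U_1\Sigma_1W_1^T$ and $B=U_2\Sigma_2W_2^T$ be real matrices with $n$ columns, where the four orthogonal factors are independent and Haar distributed. We assume that the eigenvalue distribution of $\Sigma_i^T\Sigma_i$ converges weakly to a compactly supported law $\mu_i$ that is not a point mass, with $\supp\mu_2\subset(0,\infty)$. The largest distance from an eigenvalue to $\supp\mu_i$ is assumed to tend to zero, and to be zero if this support is finite. The $\Sigma_i$ may be random if they are independent of the other factors and these assumptions hold almost surely. We consider the pair $(A,B)$ with
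\[
A=\begin{bmatrix}A_0\\ \gamma z^T\end{bmatrix},
\]
where $z$ is an independent, uniformly random unit vector. The vector $z$ and the scalar $\gamma$ are known, so products with $A$ and with $A_0$ are equivalent. We seek the right generalized singular vector $x_1$ belonging to the largest value $\sigma_1$. ``With high probability'' means with probability tending to one as $n\to\infty$.

It is convenient to prescribe the limit $\lambda>0$ of $\sigma_1^2$ and derive $\gamma$ from it. Put
\[
N=A_0^TA_0,\qquad M=B^TB,\qquad X_1=-N,\qquad X_2=\lambda M,\qquad H=X_1+X_2 .
\]
Let $\nu_i$ be the limiting eigenvalue distribution of $X_i$, and $d_i\in\{2,3,\dots,\infty\}$ the size of its support. Its orthonormal polynomials $p_{i,r}$, $0\le r<d_i$, satisfy
\[
t\,p_{i,r}(t)=\beta_{i,r+1}p_{i,r+1}(t)+\alpha_{i,r}p_{i,r}(t)+\beta_{i,r}p_{i,r-1}(t)
\]
on $\supp\nu_i$. Here $\beta_{i,0}=0$, $\beta_{i,d_i}=0$ if $d_i$ is finite, and the other $\beta_{i,r}$ are positive. We write $i'=3-i$.

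A \emph{word} is a finite string in the letters $1$ and $2$ in which each maximal run of the letter $i$ has length less than $d_i$. For a word $w$ of length $|w|$, let $\psi_w$ be the product obtained by replacing every run $i^r$ by $p_{i,r}(X_i)$. For instance, $\psi_{112}=p_{1,2}(X_1)p_{2,1}(X_2)$ and $\psi_\varnothing=I$. If $w$ begins with exactly $r\ge0$ letters $i$, and $w^-$ is $w$ without its first letter, then
\begin{equation}\label{eq:rule}
X_i\psi_w=\beta_{i,r+1}\psi_{iw}+\alpha_{i,r}\psi_w+\beta_{i,r}\psi_{w^-}.
\end{equation}
Define $J_i$ by the same rule on the Hilbert space with orthonormal basis $(e_w)$. Then $J=J_1+J_2$ is a Jacobi matrix on the tree in which the children of $w$ are the words among $1w$ and $2w$.

The pair $(J_1,J_2)$ is the standard realization of two free variables with laws $\nu_1$ and $\nu_2$. The vector $\eo$ defines a faithful trace on the algebra they generate \cite{VDN}. For every polynomial $P$ in two noncommuting variables,
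\begin{equation}\label{eq:free}
z^TP(X_1,X_2)z\to\langle P(J_1,J_2)\eo,\eo\rangle,
\qquad
\|P(X_1,X_2)\|\to\|P(J_1,J_2)\|
\end{equation}
in probability. With the normalized trace in place of $z^T(\cdot)z$, this is the strong asymptotic freeness theorem of Collins and Male \cite{CM}. The difference between the two has conditional variance $O(1/n)$.

We assume from now on that $J$ is positive definite. This says that $\lambda$ lies above the squared generalized singular values of $(A_0,B)$ in the limit. We set
\[
\xi=J^{-1}\eo,\qquad g=\xi_\varnothing,\qquad \gamma=g^{-1/2}.
\]

\begin{proposition}\label{prop:limit}
With high probability $\sigma_1$ is simple and $x_1$ is a multiple of $(\sigma_1^2M-N)^{-1}z$. In probability, $\sigma_1^2\to\lambda$, $\sin(x_1,H^{-1}z)\to0$, and the inner products among $H^{-1}z$ and the $\psi_wz$ converge to those among $\xi$ and the $e_w$.
\end{proposition}

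\begin{proof}
By \eqref{eq:free}, $\theta M-N$ is uniformly positive definite for $\theta$ near $\lambda$, with high probability. Its inverse can therefore be approximated uniformly by polynomials, which proves the statement on inner products. It also shows that $\gamma^2z^T(\theta M-N)^{-1}z$ converges to a strictly decreasing function of $\theta$ that equals $1$ at $\lambda$. Hence it takes the value $1$ at some $\theta_n\to\lambda$. The matrix $\theta_nM-N-\gamma^2zz^T$ is then positive semidefinite, with null space spanned by $(\theta_nM-N)^{-1}z$. Thus $\sigma_1^2=\theta_n$.
\end{proof}

The vector $\xi$ has a product structure. We will also need it for complex shifts, so let
\[
D=\mathbb C\setminus[\min\operatorname{spec}J,\infty),\qquad
\xi(\zeta)=(J-\zeta)^{-1}\eo,\qquad g(\zeta)=\xi_\varnothing(\zeta).
\]
The compression $J^{(w)}$ of $J$ to the subtree rooted at $w$ depends only on the first run $i^r$ of $w$. For $1\le r<d_i$ we may therefore define
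\[
m_{i,r}(\zeta)=\langle(J^{(w)}-\zeta)^{-1}e_w,e_w\rangle,
\qquad
f_{i,r}(\zeta)=\prod_{j=1}^r\bigl(-\beta_{i,j}m_{i,j}(\zeta)\bigr),
\]
and we put $m_{i,0}=g$ and $f_{i,0}=1$. Each $m_{i,r}$ is the Stieltjes transform of a probability measure on the convex hull of $\operatorname{spec}J$. On compact subsets of $D$, these functions are therefore bounded, bounded away from zero, and locally Lipschitz, uniformly in $r$.

\begin{proposition}\label{prop:product}
Let $\zeta\in D$ and $\omega_i=\alpha_{i',0}-\zeta-\beta_{i',1}^2m_{i',1}$. Then
\begin{gather}
\xi_w=g\prod_{\text{runs }i^r\text{ of }w}f_{i,r},
\qquad
g\,f_{i,r}=\int\frac{p_{i,r}(t)}{t+\omega_i}\,d\nu_i(t),\label{eq:product}\\
1/m_{i,r}=\alpha_{i,r}+\omega_i-\beta_{i,r+1}^2m_{i,r+1}\qquad(0\le r<d_i).\label{eq:cf}
\end{gather}
\end{proposition}

\begin{proof}
The subtree rooted at $w$ is joined to the rest by a single edge, of weight $\beta_{i,r}$. Restricting $(J-\zeta)\xi=\eo$ to this subtree gives $\xi_w=-\beta_{i,r}m_{i,r}\xi_{w^-}$, and hence the product. Eliminating the subtrees of the children of $w$ gives \eqref{eq:cf}.

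Now eliminate all vertices off the path $\varnothing,i,ii,\dots$. The Schur complement is $T_i+\omega_i$, where $T_i$ is the Jacobi matrix of $\nu_i$. It is invertible and maps $(gf_{i,r})_{r\ge0}$ to the first unit vector. This proves the integral formula.
\end{proof}

At $\zeta=0$ the two matrices thus interact only through two scalars, which satisfy the subordination equations
\[
\int\frac{d\nu_1(t)}{t+\omega_1}=\int\frac{d\nu_2(t)}{t+\omega_2}=\frac1{\omega_1+\omega_2}=g .
\]
The decay of $\xi$ is described by
\begin{equation}\label{eq:F}
F_i(s)=\sum_{1\le r<d_i}|f_{i,r}|^2s^r,\qquad
s_\star=\sup\{s>0:F_1(s)F_2(s)<1\},\qquad \rho(\zeta)=s_\star^{-1/2}.
\end{equation}

\begin{proposition}\label{prop:tail}
Let $\tau_k(\zeta)^2=\sum_{|w|>k}|\xi_w(\zeta)|^2$. Then $\tau_k(\zeta)^{1/k}\to\rho(\zeta)\in(0,1)$, and $\log\rho$ is continuous and subharmonic on $D$.
\end{proposition}

\begin{proof}
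Summing over alternating sequences of runs yields
\begin{equation}\label{eq:gen}
\sum_w|\xi_w|^2s^{|w|}=|g|^2\,\frac{(1+F_1(s))(1+F_2(s))}{1-F_1(s)F_2(s)}
\end{equation}
if $F_1(s)F_2(s)<1$, and the sum diverges otherwise. A polynomial of degree $k$ in $J$ maps $\eo$ to a vector supported on $|w|\le k$. Geometric polynomial approximation of $1/(t-\zeta)$ therefore gives $s_\star>1$. Moreover, $s_\star<\infty$ because $f_{1,1}f_{2,1}\ne0$. Hence $\limsup\tau_k^{1/k}\le\rho$.

Write $(1-F_1F_2)^{-1}=\sum_lb_ls^l$. Concatenation of words shows that $b_{l+l'}\ge b_lb_{l'}$. Consequently $\rho^2=\sup_{l\ge1}b_l^{1/l}$ and
\begin{equation}\label{eq:super}
\tau_k^2\ge|g|^2\,b_l^{\lfloor k/l\rfloor+1}\qquad(l\ge1),
\end{equation}
which proves the limit.

Locally, $|m_{i,r}(\zeta)/m_{i,r}(\zeta')|\le e^{C|\zeta-\zeta'|}$ for all $i$ and $r$, so $\log\rho$ is locally Lipschitz. Each $b_l$ is a sum of squared moduli of analytic functions. Thus $\log\rho$ is a continuous supremum of subharmonic functions, and is subharmonic.
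\end{proof}

Unless a shift is mentioned, all quantities below are evaluated at $\zeta=0$.

\section{Optimal multidirectional subspace expansion}\label{sec:opt}

We divide a computation into \emph{rounds}. Round $t$ has a label $S_t\subseteq\{1,2\}$. It consists of any number of products with $A$ and $B$, followed by any number of products with $A^T$ if $1\in S_t$, and with $B^T$ if $2\in S_t$. Further products with $A$ and $B$ may follow the last round. The vectors, the labels, and the output may be arbitrary measurable functions of $z$, of the earlier answers, and of random bits.

We call $S=(S_1,\dots,S_k)$ the \emph{schedule}. An iteration of either method of \cite{ZH} is a round with label $\{1,2\}$. Any algorithm with $k$ transposed products in total can be divided into $k$ rounds with singleton labels.

A word $w=i_l\cdots i_1$ \emph{fits} $S$ if there are $t_1<\dots<t_l$ with $i_j\in S_{t_j}$. Define
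\[
E(S)=\frac1{\|\xi\|^2}\sum_{w\text{ does not fit }S}\xi_w^2 .
\]
By \eqref{eq:product}, this is the probability of not fitting for a random word whose weight is the product of $f_{i,r}^2$ over its runs.

\begin{theorem}\label{thm:opt}
Fix $k$ and consider the model of Section~\ref{sec:model}.
\begin{enumerate}
\item For every schedule $S$ of length $k$, the vector $\widetilde x=\sum_{w\text{ fits }S}\xi_w\psi_wz$ can be computed with schedule $S$ and a number of products independent of $n$. It satisfies $\sin^2(\widetilde x,x_1)\to E(S)$ in probability.
\item Let any algorithm use $k$ rounds and at most $Q=o(n)$ products, and let $S$ be the schedule it ends up using. For every $\eta>0$, its nonzero output satisfies $\sin^2(\widetilde x,x_1)\ge E(S)-\eta$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal K_t$ be the span of the $\psi_wz$ for which $w$ fits $(S_1,\dots,S_t)$. By \eqref{eq:rule}, $X_i\mathcal K_{t-1}\subseteq\mathcal K_t$ for $i\in S_t$, and each new vector $\psi_{iw}z$ is obtained from one product with $X_i$. The first claim now follows from Proposition~\ref{prop:limit}.

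For the second claim, run the algorithm on $(O_1A_0O^T,\,O_2BO^T,\,Oz)$, where $O,O_1,O_2$ are new independent Haar matrices. This does not change the distribution of the input. Condition on $(A_0,B,z)$ and on the random bits.

We maintain a subspace $\mathcal L$ of the right space and subspaces $\mathcal L_1,\mathcal L_2$ of the two left spaces, initially $\linspan\{z\}$, $\{0\}$, and $\{0\}$. We reveal the restrictions of $O,O_1,O_2$ to these subspaces. Given what has been revealed, the restrictions to the orthogonal complements are independent, uniformly distributed isometries. This remains true when we reveal the image or preimage of a vector determined by the past.

Suppose the algorithm multiplies $v$ by the first matrix. The component of $O^Tv$ orthogonal to $\mathcal L$, if nonzero, has a uniformly random direction. Give it an independent $\chi$-distributed length and add an independent standard Gaussian vector in $\mathcal L$. The result is a standard Gaussian vector $h$, independent of the past, with $O^Tv\in\mathcal L+\linspan\{h\}$. We add $O^Tv$ to $\mathcal L$ and $A_0O^Tv$ to $\mathcal L_1$; the revealed data then determine the answer. The other three kinds of product are treated in the same way, and the output is treated as a last query without an answer. After padding with unused vectors, we obtain $Q+1$ independent Gaussian vectors in each of the three spaces, independent of $(A_0,B,z)$.

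Let $\mathcal G_0$ be spanned by the right Gaussian vectors and by the images of the left ones under $A_0^T$ and $B^T$. Put $\mathcal G_t=\mathcal G_{t-1}+X_1\mathcal G_{t-1}+X_2\mathcal G_{t-1}$. We claim that $\mathcal L\subseteq\mathcal K_t+\mathcal G_t$ until the transposed products of round $t+1$ begin. Indeed, during round $t$ the space $\mathcal L_1$ lies in the span of $A_0(\mathcal K_{t-1}+\mathcal G_{t-1})$ and the left Gaussian vectors. A product with $A_0^T$ therefore adds a vector of $X_1(\mathcal K_{t-1}+\mathcal G_{t-1})+\mathcal G_0$, and likewise for $B^T$. The claim follows by induction, so the output, rotated back by $O^T$, lies in $\mathcal K_k+\mathcal G_k$.

The space $\mathcal G_k$ has dimension $o(n)$ and, given $A_0$ and $B$, is independent of $z$. Let $\Pi$ be its orthogonal projector. For any matrix $T$ determined by $A_0$ and $B$, averaging over $z$ gives
\[
\mathbb E_z\|\Pi Tz\|^2\le\|T\|^2\dim\mathcal G_k/n .
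\]
Apply this to $T=H^{-1}$ and to the finitely many $T=\psi_w$ with $|w|\le k$. The vectors $\psi_wz$ are asymptotically orthonormal, so $\mathcal G_k$ is asymptotically orthogonal to $H^{-1}z$ and to $\mathcal K_k$, for all schedules simultaneously. Hence
\[
\sin^2(H^{-1}z,\mathcal K_k+\mathcal G_k)=\sin^2(H^{-1}z,\mathcal K_k)+o(1)=E(S)+o(1)
\]
in probability. Proposition~\ref{prop:limit} lets us replace $H^{-1}z$ by $x_1$.
\end{proof}

Two schedules are of particular interest. The \emph{simultaneous} schedule has $k$ rounds $\{1,2\}$. The \emph{alternating} schedule has $2k$ rounds $\{1\},\{2\},\{1\},\dots$. Both use each transpose in $k$ rounds.

\begin{corollary}\label{cor:rates}
As $k\to\infty$, $E(S)^{1/(2k)}$ tends to $\rho=s_\star^{-1/2}$ for the simultaneous schedule. For the alternating schedule it tends to
\[
\ralt=\bigl(\sup\{s>0:F_1(s)F_2(s)<s\}\bigr)^{-1/2}\le\rho .
\]
\end{corollary}

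\begin{proof}
The first statement is Proposition~\ref{prop:tail}. A nonempty word with $c$ runs needs $2|w|-c$ or $2|w|-c+1$ alternating rounds. Replacing $|w|$ by $|w|-c/2$ in \eqref{eq:gen} replaces $F_i(s)$ by $F_i(s)/\sqrt s$, and the argument for the limit in Proposition~\ref{prop:tail} applies unchanged. The inequality holds because $s_\star>1$.
\end{proof}

The full search space can have dimension $2^{k+1}-1$, but it need not be formed. Grouping the words by length and first run evaluates $P_k=\sum_{|w|\le k}\xi_w\psi_w$ with at most $k$ products with each matrix per round.

\begin{algorithm}[Optimal simultaneous expansion]\label{alg:opt}\leavevmode\\
\textbf{Input:} Vector $v$, number of rounds $k$.\\
\textbf{Output:} $P_kv$.\\
1.\quad Let $y_1^{(0)}=y_2^{(0)}=v$.\\
2.\quad \textbf{for} $l=1,\dots,k$ and $i=1,2$ \textbf{do}\\
3.\qquad For $1\le r\le\min\{l,d_i-1\}$, obtain $p_{i,r}(X_i)y_{i'}^{(l-r)}$ by one step of the three-term recurrence.\\
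4.\qquad Let $y_i^{(l)}=\sum_rf_{i,r}\,p_{i,r}(X_i)y_{i'}^{(l-r)}$.\\
5.\quad \textbf{end}\\
6.\quad Return $g\bigl(v+\sum_{l=1}^k(y_1^{(l)}+y_2^{(l)})\bigr)$.
\end{algorithm}

Theorem~\ref{thm:opt} lets $n$ grow with $k$ fixed. With restarts, every factor above $\rho$ is also attained for a fixed large pair, to arbitrary accuracy and with bounded storage. Scale $x_1$ so that $z^Tx_1=1$, and consider the cycle of $k+1$ rounds
\begin{equation}\label{eq:cycle}
\theta=\frac{\|Ax\|^2}{\|Bx\|^2},\qquad
x'=x-P_k(\theta B^TB-A^TA)x,\qquad x\leftarrow\frac{x'}{z^Tx'} .
\end{equation}

\begin{proposition}\label{prop:restart}
Suppose that for $i=1,2$ either $d_i<\infty$ or $\max_{\supp\nu_i}|p_{i,r}|=e^{o(r)}$. For every $\rho'\in(\rho,1)$ there are $k$ and $\delta>0$, independent of $n$, for which the following holds with high probability. Whenever $z^Tx=1$ and $\|x-x_1\|\le\delta$, the cycle \eqref{eq:cycle} multiplies $\|x-x_1\|$ by at most $(\rho')^{k+1}$. The vector $P_kz/(z^TP_kz)$ is such an $x$.
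\end{proposition}

\begin{proof}
For $|u|^2<s_\star$, the series $\phi_i(u)=\sum_{r\ge1}f_{i,r}u^rp_{i,r}(J_i)$ converges in norm. It has trace zero, and $\|\phi_i\eo\|^2=F_i(|u|^2)$. The product of two $*$-free elements of trace zero has spectral radius equal to the product of their $L^2$-norms \cite[Prop.~4.1]{HL}. For $\phi_1\phi_2$ this is less than one, so
\[
\Psi(u)=g\,(I+\phi_2)(I-\phi_1\phi_2)^{-1}(I+\phi_1)
\]
is analytic in this disk. By \eqref{eq:product}, its $l$th Taylor coefficient is $\sum_{|w|=l}\xi_w\psi_w$, evaluated at $(J_1,J_2)$. Thus $\Psi(1)\eo=\xi$, and $\Psi(1)=J^{-1}$ because the trace is faithful.

Fix $\rho_1\in(\rho,\rho')$ and let $H_n=\sigma_1^2M-N$. Cauchy's estimate, \eqref{eq:free}, and Proposition~\ref{prop:limit} give $\|P_k\|\le C$ and $\|I-P_kH_n\|\le C\rho_1^k$ with high probability, for each fixed $k$. Here and below the constants do not depend on $k$ or $n$. Since $H_nx_1=\gamma^2z$,
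\[
x'-x_1=(I-P_kH_n)(x-x_1)-(\theta-\sigma_1^2)P_kMx,
\]
where $|\theta-\sigma_1^2|=O(\|x-x_1\|^2)$. Once $\|x'-x_1\|\le\frac12$, rescaling multiplies the error by at most $2(1+\|x_1\|)=O(1)$. Also, $\gamma^2P_kz-x_1=-(I-P_kH_n)x_1$.

We may therefore take $\delta=C_1\rho_1^k$, and for large $k$ a cycle multiplies the error by at most $C_2\rho_1^k$. This is at most $(\rho')^{k+1}$ if $k$ is large enough.
\end{proof}

\section{Comparison with generalized Davidson}\label{sec:gd}

Residual expansion with the fixed shift $\lambda$, started at $z$, stays in the Krylov space of $H$. In the limit its best error and convergence factor are
\[
\delta_k=\min_{\deg q\le k}\|\xi-q(J)\eo\|,\qquad \rK=\liminf_{k\to\infty}\delta_k^{1/k}.
\]
The same quantities limit generalized Davidson, with its Ritz shifts, near the solution. The connection with CG is well known (cf.\ \cite{Kny,Ovt}); we include the version that we need.

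\begin{proposition}\label{prop:gd}
Fix $k\ge1$, and let $e$ be a uniformly random unit vector orthogonal to $x_1$. Let $x^{(k)}$ be the Ritz vector after $k$ expansions of unrestarted generalized Davidson from $x^{(0)}=x_1+\varepsilon e$. With high probability,
\[
\lim_{\varepsilon\to0}\frac{\sin(x^{(k)},x_1)}{\sin(x^{(0)},x_1)}\ge\frac{\delta_{k-1}}{2\|J^{-1}\|}.
\]
\end{proposition}

\begin{proof}
The matrix $\widehat H=\sigma_1^2B^TB-A^TA$ is positive semidefinite with null vector $x_1$. It differs from $H$ by a bounded rank-one matrix and a term of norm $o(1)$, so $e^T\widehat H^je\to\langle J^j\eo,\eo\rangle$. The vectors $J^j\eo$ are linearly independent, since $J^j\eo$ is the first to involve words of length $j$. Thus $\widehat He,\dots,\widehat H^{k+1}e$ are independent with high probability.

Let $p_j$ be the CG polynomial of degree $j$, defined by $p_j(0)=1$ and $\widehat Hp_j(\widehat H)e\perp\widehat He,\dots,\widehat H^je$. We show by induction that, suitably scaled,
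\[
x^{(j)}=x_1+\varepsilon p_j(\widehat H)e+o(\varepsilon).
\]
By monotonicity all squared Ritz values are within $O(\varepsilon^2)$ of $\sigma_1^2$. Hence the earlier residuals are $r_l=\varepsilon\widehat Hp_l(\widehat H)e+o(\varepsilon)$, and $\sin(x^{(j)},x_1)=O(\varepsilon)$. The limits of the $r_l/\varepsilon$ are independent and orthogonal to $x_1$. We can therefore scale $x^{(j)}=x^{(0)}+\sum_{l<j}c_lr_l$ with bounded $c_l$. In the limit, the Galerkin conditions $r_j\perp r_l$ are those that define $p_j$. This completes the induction.

The limit in the statement is thus $\|p_k(\widehat H)e\|$. The minimum of $\|p(\widehat H)e\|$ over $p(0)=1$, $\deg p\le k$, converges to the corresponding minimum for $J$. Writing $p(t)=1-tq(t)$ shows that the latter is at least $\delta_{k-1}/\|J^{-1}\|$.
\end{proof}

Call a law \emph{exceptional} if its support has at most three points, or if its support is infinite and its recurrence coefficients satisfy $\alpha_2=\alpha_3=\cdots$ and $\beta_3=\beta_4=\cdots$. Exceptional laws depend on at most six parameters, and $\nu_i$ is exceptional exactly when $\mu_i$ is.

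\begin{theorem}\label{thm:strict}
In the model of Section~\ref{sec:model}, we have $\rho\le\rK$, with strict inequality unless both $\mu_1$ and $\mu_2$ are exceptional. In all cases $\ralt<\rK$.
\end{theorem}

\begin{proof}
The idea is that a Krylov space serves all shifts $\zeta$ at once, and must therefore obey the bound $\rho(\zeta)$ at each of them. Write $v=\log\rho(\cdot)$.

\emph{Step 1: equality forces $v$ to be harmonic.} Let $q$ attain $\delta_k$ and put $p(t)=1-tq(t)$, so that $\|p(J)\eo\|\le\|J\|\delta_k$. The polynomial $(p(t)-p(\zeta))/(t-\zeta)$ has degree at most $k$. Hence $p(J)\xi(\zeta)$ and $p(\zeta)\xi(\zeta)$ agree on all words of length greater than $k$, and
\[
|p(\zeta)|\,\tau_k(\zeta)\le\|(J-\zeta)^{-1}\|\,\|J\|\,\delta_k .
\]
Let $G\ni0$ be a bounded smooth Jordan domain with closure in $D$, and let $\mathfrak h$ be its harmonic measure at $0$. Since $0=\log|p(0)|\le\int\log|p|\,d\mathfrak h$, we obtain $\log\delta_k\ge\int\log\tau_k\,d\mathfrak h-O(1)$.

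By \eqref{eq:super} with $l=2$, the functions $k^{-1}\log\tau_k$ are uniformly bounded below on $\partial G$. Fatou's lemma and Proposition~\ref{prop:tail} give
\[
\log\rK\ge\int v\,d\mathfrak h\ge v(0).
\]
Suppose that $\rK=\rho$. Then $v$ meets its least harmonic majorant on $G$ at an interior point, so it is harmonic on $G$. As $G$ is arbitrary, $v$ is harmonic on $D$.

\emph{Step 2: for some $\zeta$, $s_\star$ lies strictly inside the radii of convergence of $F_1$ and $F_2$.} The sum of two free variables, neither of them constant, has a law with a nonzero absolutely continuous part \cite[Thm.~4.1]{Bel}. Stieltjes transforms have finite nonzero boundary values almost everywhere. We can therefore choose a real $t_0$ at which $g$, $m_{1,1}$, and $m_{2,1}$ have such values, with $\operatorname{Im}g>0$.

Let $\zeta=t_0+\mathrm i\eta$ with $\eta\downarrow0$. The inequalities $F_1(1)F_2(1)<1$ and $F_i(1)\ge|f_{i,1}|^2$ show that both $F_i(1)$ remain bounded. However, $\|\xi(\zeta)\|^2=\operatorname{Im}g/\eta\to\infty$, so \eqref{eq:gen} gives $F_1(1)F_2(1)\to1$. For $s\ge1$ we have $F_1(s)F_2(s)\ge s^2F_1(1)F_2(1)$, and therefore $s_\star\to1$.

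On the other hand, the path equation in the proof of Proposition~\ref{prop:product} implies
\[
\operatorname{Im}g=-\operatorname{Im}\omega_i\,|g|^2\,(1+F_i(1)).
\]
Thus $\omega_i$ has a nonreal limit. The functions $1/(t+\omega_i)$ then admit polynomial approximation on $\supp\nu_i$ at a geometric rate independent of small $\eta$. By \eqref{eq:product}, both radii of convergence stay above a constant greater than one. Any sufficiently small $\eta$ proves the claim.

\emph{Step 3: the laws are exceptional.} Near this $\zeta$ we have $F_1(s_\star)F_2(s_\star)=1$, that is,
\[
\sum_{i=1}^2\log\sum_{1\le r<d_i}e^{u_{i,r}}=0,\qquad u_{i,r}=2\log|f_{i,r}|-2rv .
\]
The $u_{i,r}$ are harmonic, and the series converge geometrically together with their derivatives. Applying the Laplacian gives
\[
\sum_{i=1}^2\sum_r\pi_{i,r}\Bigl|\nabla u_{i,r}-\sum_j\pi_{i,j}\nabla u_{i,j}\Bigr|^2=0,
\qquad \pi_{i,r}=\frac{e^{u_{i,r}}}{\sum_je^{u_{i,j}}}>0 .
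\]
So $u_{i,r}-u_{i,r-1}$ is locally constant, and with it $|m_{i,r}|e^{-v}$, for $2\le r<d_i$. These functions $m_{i,r}$ are therefore constant multiples of each other, on all of $D$ by analytic continuation. Since $\zeta m_{i,r}(\zeta)\to-1$ as $\zeta\to-\infty$,
\begin{equation}\label{eq:equal}
\text{all $m_{i,r}$ with $i\in\{1,2\}$ and $2\le r<d_i$ equal one function $m$.}
\end{equation}
Subtracting consecutive equations \eqref{eq:cf} now gives
\[
\alpha_{i,r}-\alpha_{i,r+1}=(\beta_{i,r+1}^2-\beta_{i,r+2}^2)\,m\qquad(2\le r<d_i-1).
\]
As $m$ is not constant, both differences vanish. If $4\le d_i<\infty$, this contradicts $\beta_{i,d_i-1}>0=\beta_{i,d_i}$. Hence both laws are exceptional.

\emph{Step 4: alternation.} If $\rho<\rK$, then $\ralt<\rK$ by Corollary~\ref{cor:rates}. Otherwise, by Step 3, each $F_i$ at $\zeta=0$ is a polynomial or has a geometric tail. Then $F_1F_2$ is finite and continuous near $s_\star$, where its value is $1<s_\star$. This gives $\ralt<\rho$.
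\end{proof}

\section{Examples}\label{sec:ex}

For Gaussian matrices the optimal method needs only one vector per round, whatever the schedule.

\begin{example}\label{ex:gauss}
Let $A_0$ and $B$ have independent $\mathcal N(0,1/n)$ entries and $\lfloor a_1n\rfloor$ and $\lfloor a_2n\rfloor$ rows, where $a_1>0$ and $a_2>1$. Put $c_1=-1$ and $c_2=\lambda$. The Marchenko--Pastur laws have the coefficients
\[
\alpha_{i,0}=c_ia_i,\qquad \alpha_{i,r}=c_i(a_i+1),\qquad \beta_{i,r}=|c_i|\sqrt{a_i}\qquad(r\ge1).
\]
\end{example}

The subtree rooted at a word beginning with $i$ is now a copy of the whole tree, with $c_i$ added to the diagonal entry at its root. Hence
\begin{equation}\label{eq:mp}
1/m_{i,r}(\zeta)=1/g(\zeta)+c_i\qquad(r\ge1).
\end{equation}
With $t_i=c_ig/(1+c_ig)$, equation \eqref{eq:cf} at the root becomes $a_1t_1+a_2t_2=1$, a quadratic equation for $g$. The resulting recurrence is of approximate message passing type \cite{DMM}.

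\begin{algorithm}[Optimal expansion for Gaussian pairs]\label{alg:gauss}\leavevmode\\
\textbf{Input:} Schedule $S$; the operators $C_1=A_0^TA_0$ and $C_2=B^TB$, applied in factored form.\\
\textbf{Output:} Approximation $y$ to the direction of $x_1$.\\
1.\quad Let $y=z$ and $y_1=y_2=v_1=v_2=0$.\\
2.\quad \textbf{for} $l=1,\dots,k$ \textbf{do}\\
3.\qquad For $i\in S_l$, let $y_i\leftarrow t_i(y_i+a_iy-C_iy)-a_it_i^2v_i$, and then $v_i\leftarrow y$.\\
4.\qquad Let $y\leftarrow z+y_1+y_2$.\\
5.\quad \textbf{end}
\end{algorithm}

\begin{proposition}\label{prop:gauss}
In Example~\ref{ex:gauss}, Algorithm~\ref{alg:gauss} attains the optimal limit $E(S)$ for every schedule. For the simultaneous schedule,
\[
E(S)=\rho^{2k+2},\qquad \rho^2=a_1t_1^2+a_2t_2^2 .
\]
Moreover, $\ralt<\rho<\rK$.
\end{proposition}

\begin{proof}
Put $\beta_i=\beta_{i,1}$ and $q_i=-\beta_it_i/c_i$, so that $q_i^2=a_it_i^2$. By \eqref{eq:product} and \eqref{eq:mp}, $\xi_w/g$ is the product of the $q_i$ over the letters of $w$. This gives the formula for $E(S)$.

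Regard the vectors as formal combinations of the $\psi_wz$, and let $L_i$ prepend the letter $i$. We claim that $y_i=q_iL_iv_i$ throughout. If this holds before a round, then \eqref{eq:rule} yields
\[
c_iC_iy=\beta_iL_iy+c_ia_iy+c_iy_i+\beta_iq_iv_i ,
\]
so line 3 replaces $y_i$ by $q_iL_iy$, which proves the claim. A word $iw$ fits a schedule exactly when $w$ fits the part before the last round containing $i$. By induction, $gy=\sum_{w\text{ fits }S}\xi_w\psi_wz$, and Theorem~\ref{thm:opt} applies.

Finally, $c_1\ne c_2$, so \eqref{eq:mp} contradicts \eqref{eq:equal}, and $\rho<\rK$. Both $F_i$ are geometric series, so $\ralt<\rho$ as in Step 4 above.
\end{proof}

Every iterate of Algorithm~\ref{alg:gauss} is a combination of earlier iterates and of their images under $A^TA$ and $B^TB$. For Gaussian pairs, the two-directional expansion of \cite[Sec.~4]{ZH} is therefore globally optimal in the limit, provided it is applied to these iterates. Its coefficients can be computed without knowing $x_1$.

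For ordinary parameters the gain is moderate. With $a_1=2$, $a_2=10$, and $\lambda=3/4$ we find $g=1/3$, $\rho\approx0.949$, and $\ralt\approx0.933$. The Chebyshev factor for the spectral interval of $J$ is about $0.953$. The next example shows that the gain can be arbitrarily large. Its Krylov lower bound uses the known slowing of CG by blurred eigenvalues \cite{Gre,MMS}, with the blur supplied here by the other matrix.

\begin{example}\label{ex:cluster}
Let $A_0$ be Gaussian with $a_1=4$, and let $\lambda=1$. For $d\ge2$, let $\mu_2$ be uniform on the widely separated points $R_j=R^{4^j}$, $1\le j\le d$, where $R=4d$.
\end{example}

\begin{proposition}
In Example~\ref{ex:cluster},
\[
\log\frac1\rho\ge\frac2d\log R,\qquad
\log\frac1{\rK}\le14\Bigl(\frac67\Bigr)^d\log R .
\]
The first bound can be met with one product with each of $A$, $A^T$, $B$, $B^T$ per round.
\end{proposition}

\begin{proof}
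The spectrum of $-J_1$ is $[1,9]$, and $J_2^{-1}$ is a polynomial of degree $d-1$ in $J_2$. Each term of the series $\xi=\sum_l(-J_2^{-1}J_1)^lJ_2^{-1}\eo$ thus costs at most $d$ rounds and gains a factor $9R^{-4}\le R^{-2}$. This proves the first bound.

Equation \eqref{eq:mp} still holds for $i=1$. Since $\xi(\zeta)$ is square summable, $2|m_{1,1}(\zeta)|<1$, and so $|g(\zeta)|<1$. The spectral measure of $J$ at $\eo$ therefore has a density bounded by $1/\pi$. By Weyl's inequalities it gives mass $1/d$ to each interval $[R_j-9,R_j-1]$. Let $\chi_j$ be its normalized restriction to this interval, and define
\[
\varphi_j(\zeta)=-\int\log|1-t/\zeta|\,d\chi_j(t)\qquad(\zeta\ne0).
\]
The density bound gives $-\int\log|t-\zeta|\,d\chi_j(t)\le\log(2d)$. Together with direct estimates for small and large $|\zeta|$, this yields
\[
\varphi_j(\zeta)\le
\begin{cases}
2\log R_j&\text{for all }\zeta,\\
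2R_j/|\zeta|&\text{if }|\zeta|\ge2R_j,\\
-\tfrac12\log R_j&\text{if }|\zeta|\le\sqrt{R_j}/4.
\end{cases}
\]

Put $\vartheta=6/7$ and $\kappa_l=\vartheta^l/\log R_l$. Given $\zeta$, let $j$ be the number of indices $l$ with $|\zeta|>\sqrt{R_l}/4$, and consider $\sum_l\kappa_l\varphi_l(\zeta)$. The terms with $l>j$ contribute at most $-3(\vartheta^j-\vartheta^d)$. The term $l=j$, if present, contributes at most $2\vartheta^j$. The terms with $l<j$, if present, contribute at most $8/R_{j-1}\le\vartheta^j$, because $|\zeta|>R_{j-1}^2/4$ and $\sum_l\kappa_l\le1$. Hence the sum is at most $3\vartheta^d$.

Let $p(0)=1$ and $\deg p\le k+1$. Summing over the zeros of $p$ and using Jensen's inequality, we get
\[
-3(k+1)\vartheta^d\le\sum_l\kappa_l\int\log|p|\,d\chi_l
\le\Bigl(\sum_l\kappa_l\Bigr)\log\bigl(\sqrt d\,\|p(J)\eo\|\bigr).
\]
Now $\sum_l\kappa_l\ge\vartheta/(4\log R)$, and $\|p(J)\eo\|\le\|J\|\delta_k$ for the polynomial from Step 1 of the proof of Theorem~\ref{thm:strict}. The second bound follows.
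\end{proof}

\section{Conclusion}\label{sec:con}

For randomly rotated pairs with a planted largest generalized singular value, we have found the optimal large-dimension error for every fixed order of block products, and methods that attain it. Keeping the two matrices separate improves the convergence factor per round, except possibly when both spectra are exceptional. Using them alternately improves on the Krylov factor in every case. For Gaussian pairs, the locally optimal expansion is computable and globally optimal in the limit.

We have not shown that the algorithm of \cite{ZH}, which expands with Ritz vectors and then truncates, attains the optimum. It also remains open whether the optimum can be reached without knowledge of the spectra, and what the best rate is for general spectra when each round is limited to one vector.

\begin{thebibliography}{99}\small
\bibitem{AL} Z. Allen-Zhu and Y. Li, \emph{Doubly accelerated methods for faster CCA and generalized eigendecomposition}, arXiv:1607.06017.
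\bibitem{Bel} S. T. Belinschi, \emph{The Lebesgue decomposition of the free additive convolution of two probability distributions}, Probab. Theory Related Fields 142 (2008).
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, \emph{The estimation error of general first order methods}, COLT 2020.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM 71 (2024).
\bibitem{CM} B. Collins and C. Male, \emph{The strong asymptotic freeness of Haar and deterministic matrices}, Ann. Sci. \'Ec. Norm. Sup\'er. 47 (2014).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, \emph{Message-passing algorithms for compressed sensing}, Proc. Natl. Acad. Sci. USA 106 (2009).
\bibitem{FJ} K. Fang and Z. Jia, \emph{The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations}, arXiv:2608.04360.
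\bibitem{Gre} A. Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl. 113 (1989).
\bibitem{HL} U. Haagerup and F. Larsen, \emph{Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras}, J. Funct. Anal. 176 (2000).
\bibitem{Hoc} M. E. Hochstenbach, \emph{A Jacobi--Davidson type method for the generalized singular value problem}, Linear Algebra Appl. 431 (2009).
\bibitem{HJ} J. Huang and Z. Jia, \emph{Refined and refined harmonic Jacobi--Davidson methods for computing several GSVD components of a large regular matrix pair}, arXiv:2309.17266.
\bibitem{Kny} A. V. Knyazev, \emph{Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method}, SIAM J. Sci. Comput. 23 (2001).
\bibitem{Leh} F. Lehner, \emph{On the computation of spectra in free probability}, J. Funct. Anal. 183 (2001).
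\bibitem{MMS} C. Musco, C. Musco, and A. Sidford, \emph{Stability of the Lanczos method for matrix function approximation}, SODA 2018.
\bibitem{Ovt} E. Ovtchinnikov, \emph{Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems II: the subspace acceleration}, SIAM J. Numer. Anal. 41 (2003).
\bibitem{PS} C. C. Paige and M. A. Saunders, \emph{Towards a generalized singular value decomposition}, SIAM J. Numer. Anal. 18 (1981).
\bibitem{PeS} F. Pedregosa and D. Scieur, \emph{Acceleration through spectral density estimation}, ICML 2020.
\bibitem{RSF} S. Rangan, P. Schniter, and A. K. Fletcher, \emph{Vector approximate message passing}, IEEE Trans. Inform. Theory 65 (2019).
\bibitem{Sha} O. Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874.
\bibitem{VDN} D. V. Voiculescu, K. J. Dykema, and A. Nica, \emph{Free Random Variables}, American Mathematical Society, 1992.
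\bibitem{Woe} W. Woess, \emph{Random Walks on Infinite Graphs and Groups}, Cambridge University Press, 2000.
\bibitem{Zha} H. Zha, \emph{Computing the generalized singular values/vectors of large sparse or structured matrix pairs}, Numer. Math. 72 (1996).
\bibitem{ZH} I. N. Zwaan and M. E. Hochstenbach, \emph{Generalized Davidson and multidirectional-type methods for the generalized singular value decomposition}, arXiv:1705.06120.
\end{thebibliography}

\end{document}
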